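# A nonexpansive flow for equilibrium problems involving quasiconvex bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the normal-subgradient method for equilibrium problems depends on its starting point, its step sizes and its choice of subgradients. Let the bifunction be pseudomonotone, upper semicontinuous and semistrictly quasiconvex in its second variable. We show that in $\mathbb R^n$ exactly one descent curve issues from each feasible point, and that every run with step sizes $\alpha_k$ stays within Fréchet distance $(\sum\alpha_k^2)^{1/2}$ of it. This bound is sharp. The descent curves form a flow that is nonexpansive for the Fréchet distance, and we characterize such flows in the manner of Kōmura's theorem. As an application, the projected differential equation of a continuous pseudomonotone operator on a Hilbert space is uniquely solvable.

## 1. Introduction

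Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times H\to\mathbb R\cup\{+\infty\}$ satisfy $f(x,x)=0$ on $C$. We are concerned with the problem

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

For $H=\mathbb R^n$ and quasiconvex $f(x,\cdot)$, Yen and Muu [14] introduced the iteration $x^{k+1}=P_C(x^k-\alpha_kg^k)$, where $g^k$ is any unit normal at $x^k$ to the set $\{y:f(x^k,y)<0\}$. They proved a convergence theorem for bifunctions that are pseudomonotone and paramonotone. A linesearch method for semistrictly quasiconvex bifunctions followed in [15]. The iteration involves many arbitrary choices, and the normalization makes it discontinuous even for linear data. Do its path, and the solution it finds, really depend on these choices?

Two classical theories deal with questions of this kind. Maximal monotone operators are exactly the generators of nonexpansive semigroups, by the theorems of Kōmura and Crandall–Pazy [10, 5, 3], and Kobayashi's inequality compares two implicit discretizations with arbitrary steps [9, 13]. For quasiconvex minimization, Longinetti, Manselli and Venturi [11] proved existence, uniqueness and stability of steepest descent curves; see also [6, 7] and Moreau's sweeping process [12]. Both theories compare two trajectories by a common clock: time in the first case, the level of the objective in the second. A pseudomonotone bifunction provides neither clock. In general it has no potential, and it cannot be rescaled to a monotone one (Examples 4.2 and 4.4). Even when $f(x,y)=\langle F(x),y-x\rangle$, the general well-posedness theorems that we know for the associated dynamical system require $F$ to be Lipschitz [4] or monotone up to a Lipschitz perturbation [3].

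We show that no common clock is needed. Of any two trajectories, at least one can advance without moving away from the other, and we let that one advance. This leads to the inequality

$$d_F(p,q)^2\le\|x^0-y^0\|^2+\sum_k\alpha_k^2+\sum_l\beta_l^2$$

for the Fréchet distance between the polygons $p,q$ of any two runs (Theorem 3.9). It needs no paramonotonicity, no Lipschitz condition and no solvability assumption. The same idea gives existence and uniqueness of the limiting curves (Theorem 3.5), and Theorem 3.11 describes exactly which families of curves arise. Section 4 applies these results to projected dynamical systems. There we also show that a continuous vector field on $\mathbb R^n$ is pseudomonotone if and only if its descent flow is nonexpansive for $d_F$.

## 2. Semistrictly quasiconvex functions and the Fréchet distance

We write $B(x,r)$ for the closed ball and $T_C(x)$ for the closure of the cone $\mathbb R_+(C-x)$. Since the projection $P_C$ is nonexpansive,

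$$\|P_C(y-v)-w\|^2\le\|y-w\|^2+2\langle v,w-y\rangle+\|v\|^2\qquad(w\in C). \tag{1}$$

Recall that a Lipschitz map from an interval into $H$ is differentiable almost everywhere and is the integral of its derivative.

**Definition 2.1.** A function $\varphi:H\to\mathbb R\cup\{+\infty\}$ is *semistrictly quasiconvex* if it is quasiconvex and $\varphi(u)<\varphi(v)<+\infty$ implies $\varphi(\lambda u+(1-\lambda)v)<\varphi(v)$ for $0<\lambda\le1$.

Convex functions have this property. So do affine fractional functions, extended by $+\infty$ where the denominator is not positive.

**Definition 2.2.** A *path* is a continuous map from an interval $[0,a)$, $0<a\le\infty$, into $H$. The *Fréchet distance* between two paths is

$$d_F(p,q)=\inf_\theta\ \sup_t\|p(t)-q(\theta(t))\|,$$

where $\theta$ runs over the increasing homeomorphisms between their domains.

This quantity is symmetric, satisfies the triangle inequality, and is at least $\|p(0)-q(0)\|$. Stability with respect to it is known in the theory of differential equations as Zhukovsky stability.

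Lipschitz paths on $[0,\infty)$ may be allowed to pause. If $a,b$ are continuous nondecreasing maps of $[0,\infty)$ onto itself, then

$$d_F(p,q)\le\sup_t\|p(a(t))-q(b(t))\|. \tag{2}$$

To see this, add $\varepsilon\arctan t$ to both $a$ and $b$ and let $\varepsilon\to0$.

The *polygon* of a sequence $\{x^k\}$ is the path $p$ with $p(k)=x^k$ that is affine on each $[k,k+1]$.

## 3. Descent curves and their stability analysis

Let $S$ denote the solution set of (EP). It may be empty.

**Assumptions**

- (A1) $f$ is upper semicontinuous on $C\times H$, and $f(x,\cdot)$ is semistrictly quasiconvex for each $x\in C$.
- (A2) $f$ is quasimonotone: for $x,y\in C$, $f(x,y)>0$ implies $f(y,x)\le0$.
- (A3) $f(y,x)\le0$ whenever $x\in S$ and $y\in C$.
- (A4) $C$ has nonempty interior in its closed affine hull.

Both (A2) and (A3) hold if $f$ is pseudomonotone, that is, if $f(x,y)\ge0$ implies $f(y,x)\le0$ on $C\times C$. Assumption (A4) is automatic if $H=\mathbb R^n$ or $C=H$. We assume (A1) and (A2) throughout, and mention the other two when they are used.

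By (A1),

$$f(x,u)<0,\ \ f(x,v)\le0\ \Longrightarrow\ f(x,\lambda u+(1-\lambda)v)<0\qquad(0<\lambda\le1). \tag{3}$$

For $x\in C$ put

$$\begin{aligned}
L_f(x)&=\{y\in H: f(x,y)<0\},\\
\partial_2^*f(x,x)&=\{g:\langle g,y-x\rangle<0\ \text{ for all } y\in L_f(x)\},\\
N(x)&=\{g:\langle g,w-x\rangle\le0\ \text{ for all } w\in C \text{ with } f(x,w)\le0\}.
\end{aligned}$$

Let $x\in C\setminus S$. The set $L_f(x)$ is nonempty, open and convex and does not contain $x$, so $\partial_2^*f(x,x)$ contains a unit vector. For every $z\in C\cap L_f(x)$ and all small $\rho>0$, upper semicontinuity gives

$$f(y,v)<0\qquad\text{for all } y\in C\cap B(x,\rho),\ v\in B(z,\rho). \tag{4}$$

In particular $B(x,\rho)$ misses $S$, and $S$ is closed.

**Algorithm 3.1** (the normal-subgradient method [14]). Fix $x^0\in C$ and numbers $\alpha_k>0$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Step k.** If $x^k\in S$, put $g^k=0$. Otherwise choose any unit vector $g^k\in\partial_2^*f(x^k,x^k)$. Set
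$$x^{k+1}=P_C(x^k-\alpha_kg^k).$$

We call the sequence $\{x^k\}$ a *run*. This is the version of the method that halts at the first iterate in $S$. Some halting rule is necessary, since for $f\equiv0$ every unit vector is a star-subgradient at every point.

**Definition 3.2.** A *descent arc* is a 1-Lipschitz map $\gamma:[0,T)\to C\setminus S$ such that

$$\|\gamma'(t)\|=1\quad\text{and}\quad-\gamma'(t)\in N(\gamma(t))\qquad\text{for almost every } t. \tag{5}$$

A *descent curve* is a path on $[0,\infty)$ which, for some $T\in[0,\infty]$, is a descent arc on $[0,T)$ and rests at a point of $S$ on $[T,\infty)$.

**Lemma 3.3.** *Let $x,y\in C$.*

*(a) If $x\notin S$ and $\langle g,w-x\rangle\le0$ for all $w\in C\cap L_f(x)$, then $g\in N(x)$. In particular $\partial_2^*f(x,x)\subset N(x)$ for $x\notin S$.*

*(b) If $g\in N(x)$, $u\in T_C(x)$ and $x+u\in L_f(x)$, then $\langle g,u\rangle\le0$.*

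*(c) If $g\in N(x)$ and $\langle g,y-x\rangle>0$, then $f(y,x)\le0$. Hence $\langle h,x-y\rangle\le0$ for all $h\in N(y)$.*

*Proof.* (a) Fix $z\in C\cap L_f(x)$. If $w\in C$ and $f(x,w)\le0$, then $w+\lambda(z-w)\in C\cap L_f(x)$ by (3). Let $\lambda\to0$.

(b) Write $u=\lim u_j$ with $u_j\in\mathbb R_+(C-x)$. For large $j$ we have $x+u_j\in L_f(x)$. By (3) with $v=x$, the point $x+\lambda u_j$ lies in $C\cap L_f(x)$ for small $\lambda>0$. Thus $\langle g,u_j\rangle\le0$.

(c) The definition of $N(x)$ forces $f(x,y)>0$. Apply (A2). ∎

Part (a) of the next lemma is the ball estimate of [8, 14].

**Lemma 3.4.** *Let $x,z\in C$ and $\rho>0$ satisfy (4).*

*(a) If $y\in C\cap B(x,\rho)$, $\alpha>0$ and $g\in\partial_2^*f(y,y)$ is a unit vector, then*
$$\|P_C(y-\alpha g)-z\|^2\le\|y-z\|^2-2\alpha\rho+\alpha^2.$$

*(b) A descent arc satisfies $\langle\gamma'(t),z-\gamma(t)\rangle\ge\rho$ for almost every $t$ with $\gamma(t)\in B(x,\rho)$.*

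*Consequently, no run and no descent curve converges to a point outside $S$.*

*Proof.* (a) Since $z+\rho g\in L_f(y)$, we have $\langle g,z-y\rangle<-\rho$. Use (1).

(b) Let (5) hold at $t>0$, and put $y=\gamma(t)$ and $d=\gamma'(t)$. Both $d$ and $-d$ belong to $T_C(y)$. Hence $u=z-y-\rho d\in T_C(y)$, and $y+u\in B(z,\rho)\subset L_f(y)$. Lemma 3.3(b) gives $\langle d,u\rangle\ge0$, which is the claim.

If a run or a descent curve converged to $x\notin S$, then by (a) or (b) its squared distance to $z$ would tend to $-\infty$. ∎

**Theorem 3.5.** *Under (A1) and (A2), exactly one descent curve $\gamma_x$ starts at each $x\in C$. Every descent arc starting at $x$ is a restriction of $\gamma_x$.*

*Proof.* If $x\in S$, the only descent curve is the constant one. Let $x\notin S$ and take $z,\rho$ as in (4). Put $\psi(y)=\|x-z\|^2-\|y-z\|^2$, and let $M$ be a Lipschitz constant of $\psi$ on $B(x,\rho)$.

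**Step 1: short runs converge as the step size tends to zero.** Perform $m$ steps of the algorithm from $x$ with the constant step $\alpha=\rho/m$. The points $x^0,\dots,x^m$ lie in $B(x,\rho)$. By Lemma 3.4(a), the numbers $r_k=\psi(x^k)$ satisfy

$$r_0=0,\qquad \alpha\rho\le r_{k+1}-r_k\le M\alpha,\qquad r_m\ge\rho^2.$$

Define $u_m$ by $u_m(r_k)=x^k$, affine between these nodes and constant after $r_m$. This map is $1/\rho$-Lipschitz.

For $m'\ge m$, let $y^l$, $h^l$ and $r'_l$ be the corresponding points, directions and nodes. If $k<m$ and $l<m'$, then by Lemma 3.3

$$\langle g^k,y^l-x^k\rangle\le0\qquad\text{or}\qquad\langle h^l,x^k-y^l\rangle\le0.$$

Starting from $(k,l)=(0,0)$, raise $k$ by one if the first inequality holds, and raise $l$ by one otherwise. Stop when $k=m$ or $l=m'$. By (1), each move increases $\|x^k-y^l\|^2$ by at most the square of the step used. Every visited pair therefore satisfies

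$$\|x^k-y^l\|\le\delta:=\rho\sqrt{2/m},\qquad|r_k-r'_l|\le M\delta.$$

The last pair has $r_k\ge\rho^2-M\delta$. Since $\alpha\le\delta$, each $r\in[0,\rho^2]$ is within $M\delta$ of $r_k$ for some visited pair $(k,l)$. Hence

$$\|u_m(r)-u_{m'}(r)\|\le(1+3M/\rho)\,\delta.$$

So $u_m$ converges uniformly on $[0,\rho^2]$ to a $1/\rho$-Lipschitz map $u$ with values in $C\cap B(x,\rho)$. It satisfies $u(0)=x$ and $\psi(u(r))=r$, so $1/M\le\|u'\|\le1/\rho$ almost everywhere.

**Step 2: the limit gives a descent arc.** Let $u$ be differentiable at $r\in(0,\rho^2)$, and let $w\in C\cap L_f(u(r))$. By upper semicontinuity there is $\eta\in(0,\rho^2-r)$ such that, for large $m$, we have $f(x^k,w)<0$ whenever $|r_k-r|\le2\eta$. By (1), each step from such a point increases $\|x^k-w\|^2$ by at most $\alpha^2$, and $m\alpha^2\to0$. Thus $\|u(r')-w\|\le\|u(r)-w\|$ for $r\le r'\le r+\eta$.

It follows that $\langle-u'(r),w-u(r)\rangle\le0$, and Lemma 3.3(a) gives $-u'(r)\in N(u(r))$. Passing to arc length is a bi-Lipschitz change of parameter, and it turns $u$ into a descent arc.

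**Step 3: local uniqueness.** Let $\gamma_1,\gamma_2$ be descent arcs from $x$, restricted to a common interval $[0,c]$ with $0<c\le\rho$. By Lemma 3.4(b), both functions $\psi\circ\gamma_i$ are strictly increasing. Take $a,b\in(0,c]$ with $\psi(\gamma_1(a))=\psi(\gamma_2(b))$. For $\varepsilon>0$, let $(s,t)$ minimize

$$\|\gamma_1(s)-\gamma_2(t)\|^2-2\varepsilon(s+t)\qquad\text{on }[0,a]\times[0,b].$$

Suppose that $s<a$ and $t<b$. For small $\eta>0$, minimality gives

$$\int_s^{s+\eta}\langle-\gamma_1'(r),\gamma_2(t)-\gamma_1(r)\rangle\,dr\ge\varepsilon\eta.$$

So the integrand is at least $\varepsilon$ at some $s'\in(s,s+\varepsilon)$ where (5) holds. Choose $t'\in(t,t+\varepsilon)$ in the symmetric way. As the arcs are 1-Lipschitz,

$$\langle-\gamma_1'(s'),\gamma_2(t')-\gamma_1(s')\rangle>0\quad\text{and}\quad\langle-\gamma_2'(t'),\gamma_1(s')-\gamma_2(t')\rangle>0.$$

This contradicts Lemma 3.3(c). Hence $s=a$ or $t=b$.

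Comparison with $(0,0)$ gives $\|\gamma_1(s)-\gamma_2(t)\|^2\le2\varepsilon(a+b)$. Letting $\varepsilon\to0$ along a subsequence, we find a pair with $\gamma_1(s)=\gamma_2(t)$ and with $s=a$ or $t=b$. Applying $\psi$ shows that $(s,t)=(a,b)$. Thus, near $x$, the two arcs pass through the same points in the same order. Both are parametrized by arc length, so they agree near $0$.

**Step 4: continuation.** By Step 3, applied at the end of an interval of agreement, any two descent arcs from $x$ agree on their common domain. So there is a largest one, defined on some $[0,T)$. If $T<\infty$, it has a limit at $T$. This limit lies in $S$, since otherwise Steps 1 and 2 would prolong the arc. Extending by this constant gives $\gamma_x$. ∎

For a global comparison we must make sure that neither trajectory waits forever. The following notion lets us treat runs and curves together.

**Definition 3.6.** A *chain* is a sequence $x^k\in C$, with vectors $v^k\in N(x^k)$, such that:

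- $v^k=0$ whenever $x^k\in S$;
- $\sum\|v^k\|^2<\infty$ and $\sum e_k<\infty$, where $e_k=\|x^{k+1}-P_C(x^k-v^k)\|$;
- $\{x^k\}$ does not converge to a point outside $S$.

By Lemmas 3.3(a) and 3.4, a run is a chain with $v^k=\alpha_kg^k$ and $e_k=0$. For any chain, if $w\in C$, $b\ge0$, $\delta\ge0$ and $\langle v^k,w-x^k\rangle\le\delta$, then (1) and the triangle inequality give

$$\big(\|x^{k+1}-w\|^2+b\big)^{1/2}\le\big(\|x^k-w\|^2+\|v^k\|^2+b\big)^{1/2}+e_k+\sqrt{2\delta}. \tag{6}$$

**Lemma 3.7.** *Assume (A1)–(A4). If $\{x^k\}$ is a chain, $w\in C\setminus S$ and $h\in N(w)$, then $\liminf_k\langle h,x^k-w\rangle\le0$.*

*Proof.* Suppose not. After discarding finitely many terms, $\langle h,x^k-w\rangle\ge\varepsilon>0$ for all $k$. Lemma 3.3(c) gives $\langle v^k,w-x^k\rangle\le0$. By (6), the quantity

$$\Big(\|x^k-w\|^2+\sum_{i\ge k}\|v^i\|^2\Big)^{1/2}+\sum_{i\ge k}e_i$$

is nonincreasing, so the chain is bounded.

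Let $\mathcal A$ be the closed affine hull of $C$. By (A4), the interior of $C$ in $\mathcal A$ is dense in $C$. We can therefore choose $z,\rho$ satisfying (4) at the point $w$, with $Z:=\mathcal A\cap B(z,\rho)\subset C$. Choose $K$ so that $B(w,K)$ contains $Z$ and the chain. Fix $0<\tau\le s<1$ with

$$2sK\le\rho,\qquad\tau K\|h\|<s\varepsilon.$$

For $z'\in Z$ and any $k$, consider the points

$$w'=w+\tau(z'-w),\qquad q=(1-s)w'+sx^k$$

of $C$. Since $\|q-w\|\le\rho$, we have $f(q,z')<0$. Since $\langle h,q-w\rangle\ge s\varepsilon-\tau K\|h\|>0$, Lemma 3.3(c) gives $f(q,w)\le0$. By (3), $f(q,w')<0$.

If $f(q,x^k)\le0$, then (3) would give $f(q,q)<0$. Hence $f(q,x^k)>0$, and $f(x^k,q)\le0$ by (A2). Because $q-x^k=(1-s)(w'-x^k)$, we obtain

$$\langle v^k,w'-x^k\rangle\le0.$$

Here $w'$ ranges over the whole ball $\mathcal A\cap B(c,\tau\rho)$, where $c=w+\tau(z-w)$.

We finish by the usual argument for sequences that are Fejér monotone with respect to a ball [2]. By (6) and boundedness,

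$$\|x^{k+1}-w'\|^2\le\|x^k-w'\|^2+\eta_k,$$

where $\{\eta_k\}$ is summable and independent of $w'$. When $x^{k+1}\ne x^k$, take $w'-c$ of length $\tau\rho$ in the direction of $x^k-x^{k+1}$. This yields

$$2\tau\rho\,\|x^{k+1}-x^k\|\le\|x^k-c\|^2-\|x^{k+1}-c\|^2+\eta_k.$$

So the chain converges, and its limit $\bar x$ lies in $S$. By (A3), $f(w,\bar x)\le0$. Hence $\langle h,\bar x-w\rangle\le0$, a contradiction. ∎

The next estimate plays the role of Kobayashi's inequality [9].

**Proposition 3.8.** *Assume (A1)–(A4). Let $(x^k,v^k,e_k)$ and $(y^l,\tilde v^l,\tilde e_l)$ be chains with polygons $p$ and $q$. Then*

$$d_F(p,q)\le\Big(\|x^0-y^0\|^2+\sum_k\|v^k\|^2+\sum_l\|\tilde v^l\|^2\Big)^{1/2}+\sum_ke_k+\sum_l\tilde e_l.$$

*Proof.* Let $E(k,l)$ be the right-hand side formed for the tails starting at $x^k$ and $y^l$. Clearly $\|x^k-y^l\|\le E(k,l)$. By (6), for $\delta\ge0$,

$$\langle v^k,y^l-x^k\rangle\le\delta\ \Longrightarrow\ E(k+1,l)\le E(k,l)+\sqrt{2\delta}, \tag{7}$$

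and the same holds with the two chains exchanged.

Given a pair $(k,l)$ and $\delta>0$, let $l'\ge l$ be the first index with $\langle v^k,y^{l'}-x^k\rangle\le\delta$. It exists by Lemma 3.7 if $x^k\notin S$, and because $v^k=0$ otherwise. For $l\le j<l'$, Lemma 3.3(c) gives $\langle\tilde v^j,x^k-y^j\rangle\le0$, so $E(k,j+1)\le E(k,j)$. By (7), we can therefore make the moves

$$(k,l)\to(k,l+1)\to\dots\to(k,l')\to(k+1,l')$$

while keeping $E\le E(k,l)+\sqrt{2\delta}$.

Start at $(0,0)$ and repeat this procedure, exchanging the roles of the chains each time. Use tolerances $\delta_i>0$ with $\sum\sqrt{2\delta_i}\le\varepsilon$. Then both indices tend to infinity, and $\|x^k-y^l\|\le E(0,0)+\varepsilon$ at every visited pair.

In each move one polygon traverses an edge while the other pauses. By convexity of the norm, the same bound holds throughout the move. The polygons are Lipschitz, so (2) gives $d_F(p,q)\le E(0,0)+\varepsilon$. Let $\varepsilon\to0$. ∎

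We come to the main theorem. Put $\sigma(p)=(\sum\alpha_k^2)^{1/2}$ if $p$ is the polygon of a run with steps $\alpha_k$, and $\sigma(p)=0$ if $p$ is a descent curve.

**Theorem 3.9.** *Assume (A1)–(A4). If each of $p,q$ is a descent curve or the polygon of a run, then*

$$d_F(p,q)^2\le\|p(0)-q(0)\|^2+\sigma(p)^2+\sigma(q)^2. \tag{8}$$

*In particular:*

*(a) $d_F(\gamma_x,\gamma_y)=\|x-y\|$ for all $x,y\in C$;*

*(b) the polygon $p$ of any run from $x$ satisfies $d_F(p,\gamma_x)\le(\sum\alpha_k^2)^{1/2}$.*

*Proof.* Let $\gamma$ be a descent curve and $\varepsilon>0$. We construct a chain from $\gamma(0)$ with $\sum\|v^k\|^2\le\varepsilon$ and $\sum e_k\le2\varepsilon$, whose polygon is within Fréchet distance $\varepsilon$ of $\gamma$. Then (8) follows from Proposition 3.8 and the triangle inequality.

For an integer $m\ge0$ put $\eta=\varepsilon2^{-m-1}$. Consider the intervals $[s,s+\lambda]\subset[m,m+1]$ with $0<\lambda\le\eta$ such that either $s>T$, or $s<T$ and (5) holds at $s$, and such that

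$$\|\gamma(s+\lambda)-\gamma(s)-\lambda\gamma'(s)\|\le\eta\lambda.$$

They cover almost all of $[m,m+1]$ in the sense of Vitali. So finitely many disjoint ones cover all but a set of measure at most $\eta$. Cut the remaining gaps into finitely many intervals of length at most $\eta$.

Doing this for every $m$ gives nodes $0=s_0<s_1<\cdots$ tending to infinity. Put $x^k=\gamma(s_k)$. Put $v^k=-(s_{k+1}-s_k)\gamma'(s_k)$ on the selected intervals, and $v^k=0$ on the others. Then $v^k\in N(x^k)$, and $v^k=0$ when $x^k\in S$.

Since $x^{k+1}\in C$, we have $e_k\le\|x^{k+1}-x^k+v^k\|$. Thus $[m,m+1]$ contributes at most $2\eta$ to $\sum e_k$ and at most $\eta$ to $\sum\|v^k\|^2$. Since $s_{k+1}-s_k\to0$, a limit of $\{x^k\}$ is also a limit of $\gamma$, and so lies in $S$ by Lemma 3.4. Hence $\{x^k\}$ is a chain. Matching $[k,k+1]$ affinely with $[s_k,s_{k+1}]$ shows that its polygon is within $\varepsilon$ of $\gamma$. ∎

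The convergence theorem of [14] implies that every run converges when $H=\mathbb R^n$, $S\ne\emptyset$, $f(x,\cdot)$ is quasiconvex, and $f$ is upper semicontinuous near $C\times C$, pseudomonotone and paramonotone. The last condition means that $x\in S$, $y\in C$ and $f(x,y)=f(y,x)=0$ imply $y\in S$. We can now say which solution is found.

**Corollary 3.10.** *Assume (A1)–(A4) and that every run converges. Then $Q(x)=\lim_{t\to\infty}\gamma_x(t)$ exists and defines a nonexpansive retraction of $C$ onto $S$. Every run satisfies*

$$\Big\|\lim_kx^k-Q(x^0)\Big\|\le\Big(\sum_k\alpha_k^2\Big)^{1/2}.$$

*Proof.* If a run from $x$ has polygon $p$ and limit $\bar x$, then Theorem 3.9(b) gives $\limsup_t\|\gamma_x(t)-\bar x\|\le\sigma(p)$. Since $\sigma(p)$ can be made arbitrarily small, $\gamma_x(t)$ is Cauchy as $t\to\infty$. This proves the existence of $Q(x)$ and the estimate. Lemma 3.4 gives $Q(x)\in S$, and $Q$ fixes $S$. Theorem 3.9(a) shows that $Q$ is nonexpansive. ∎

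We turn to the converse. Let $\Gamma_x:[0,\infty)\to C$, for $x\in C$, be arbitrary paths with $\Gamma_x(0)=x$. Let $R$ be the set of those $x$ for which $\Gamma_x$ is constant. A *chord in a set $V$* is a vector $\Gamma_y(t)-\Gamma_y(s)$ with $s<t$ and $\Gamma_y([s,t])\subset V$. Consider two conditions.

- (F1) $d_F\big(\Gamma_x(s+\cdot),\Gamma_y(t+\cdot)\big)\le\|\Gamma_x(s)-\Gamma_y(t)\|$ for all $x,y\in C$ and $s,t\ge0$.
- (F2) For each $x\in C\setminus R$ there are $z\in C$ and $\kappa,\delta>0$ such that $\langle c,z-x\rangle\ge\kappa\|c\|$ for every chord $c$ in $B(x,\delta)$.

The second condition says that near a moving point all the paths make progress in a common direction.

**Theorem 3.11.** *Under (A1)–(A4), the descent curves satisfy (F1) and (F2). Conversely, any family of paths satisfying (F1) and (F2) is, up to parametrization, the family of descent curves of a bifunction that satisfies (A1)–(A3) and has $S=R$.*

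*Proof.* Tails of descent curves are descent curves, so (F1) is Theorem 3.9(a). For descent curves $R=S$. If $x\notin S$, Lemma 3.4(b) gives $\langle\gamma',z-x\rangle\ge\rho/2$ almost everywhere while $\gamma$ lies in $B(x,\rho/2)$. Integration yields (F2).

Now let a family satisfy (F1) and (F2).

**Step 1: rest points.** By (F1), the distance to any point of $R$ is nonincreasing along every path. Hence $R$ is closed, and a path that reaches $R$ stops there. If $\Gamma_x(t)\to\bar x$ as $t\to\infty$, then (F1) gives

$$\sup_s\|\Gamma_{\bar x}(s)-\bar x\|\le2\sup_{s\ge t}\|\Gamma_x(s)-\bar x\|\to0,$$

so $\bar x\in R$.

**Step 2: the bifunction.** For $x\in C\setminus R$, let $U(x,\delta)$ be the set of vectors $c/\|c\|$, where $c$ is a nonzero chord in $B(x,\delta)$. This set is nonempty. Put

$$\phi(x,w)=\lim_{\delta\downarrow0}\ \sup_{u\in U(x,\delta)}\langle u,x-w\rangle.$$

The function $\phi$ is convex in $w$, and $|\phi(x,w)|\le\|x-w\|$. It is jointly upper semicontinuous because $U(x',\delta/2)\subset U(x,\delta)$ when $\|x'-x\|\le\delta/2$. Define

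$$f(x,w)=\min\{1,\operatorname{dist}(x,R)\}\,\phi(x,w)\quad(x\notin R),\qquad f(x,w)=0\quad(x\in R),$$

with $\operatorname{dist}(x,\emptyset)=\infty$. Then (A1) holds. For $x\notin R$, (F2) gives $\phi(x,z)\le-\kappa$. Hence $S=R$.

**Step 3: (A2) and (A3).** Let $x,y\in C$ and $f(x,y)>0$, and put $a=\phi(x,y)/2$. For every $\delta\in(0,a/2)$, some path has a piece $\xi:[s_0,s_1]\to B(x,\delta)$ whose chord $c\neq0$ satisfies $\langle c,x-y\rangle\ge a\|c\|$. Then

$$\|\xi(s_1)-q\|^2-\|\xi(s_0)-q\|^2\ge2(a-2\delta)\|c\|>0\qquad\text{for all } q\in B(y,\delta). \tag{9}$$

By Step 1, this excludes $y\in R$, which proves (A3).

Suppose also that $f(y,x)>0$. For $\delta$ small enough we obtain a second piece $\zeta:[t_0,t_1]\to B(y,\delta)$ with the symmetric property. Let $\mu$ be the minimum of $\|\xi(s)-\zeta(t)\|$ on $[s_0,s_1]\times[t_0,t_1]$, attained at $(s^*,t^*)$. Let $\mu'$ be its minimum on the two sides $s=s_1$ and $t=t_1$. By (9) and its counterpart, $\mu'>\mu$.

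Every matching of the two tails starting at $s^*$ and $t^*$ meets one of these sides. So their Fréchet distance is at least $\mu'$, contrary to (F1). This proves (A2).

**Step 4: the paths are the descent curves.** Let $x\notin R$, and let $t_R\le\infty$ be the first time at which $\Gamma_x$ reaches $R$. Summing (F2) over consecutive chords shows that $\Gamma_x$ is locally rectifiable on $[0,t_R)$. Let $T$ be its length there. If $T<\infty$, then $\Gamma_x(t)$ has a limit as $t\uparrow t_R$, and this limit lies in $R$ by Step 1.

Let $\gamma:[0,T)\to C\setminus R$ be the parametrization by arc length. For almost every $t$, the derivative $\gamma'(t)$ is a unit vector and is the limit of normalized chords in shrinking balls about $\gamma(t)$. Therefore

$$\langle-\gamma'(t),w-\gamma(t)\rangle\le\phi(\gamma(t),w)\qquad\text{for all } w,$$

and (5) holds. Extended by its limit if $T<\infty$, the map $\gamma$ is the descent curve from $x$. ∎

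**Remark 3.12.** (i) Plain quasiconvexity is not enough. Take $f(x,y)=\varphi(y)-\varphi(x)$ on $\mathbb R^2$ with $\varphi(y)=\min\{\|y\|,1\}$. At a point with $\|x\|>1$, every unit vector $g$ with $\langle g,x\rangle\ge1$ is admissible. Runs with arbitrarily small steps may therefore spiral in either sense.

(ii) Assumption (A3) cannot be omitted from Theorem 3.9. For $f(x,y)=\sqrt{|x|}\,(x-y)$ on $\mathbb R$, the curve $\gamma_0$ is constant, whereas $\gamma_x(t)=x+t$ for $x>0$.

(iii) We do not know whether (A4) can be omitted in infinite dimensions.

## 4. A projected dynamical system and examples

Let $F:C\to H$ be continuous and let $f(x,y)=\langle F(x),y-x\rangle$. Then (EP) is a variational inequality and (A1) holds. The operator $F$ is called pseudomonotone if $f$ is. Consider the equation

$$\dot u(t)=\pi(u(t))\ \text{ for almost every } t,\qquad\text{where }\pi(y)=P_{T_C(y)}(-F(y)). \tag{PDS}$$

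A solution is a locally absolutely continuous path in $C$. For $C=H$ the equation is $\dot u=-F(u)$, and in infinite dimensions continuity of $F$ alone does not even give local existence.

**Theorem 4.1.** *(a) If $F$ is continuous and pseudomonotone, then (PDS) has exactly one maximal solution starting at each $x\in C$.*

*(b) If moreover (A4) holds, any two maximal solutions satisfy $d_F(u,v)=\|u(0)-v(0)\|$.*

*(c) Conversely, let $C=H=\mathbb R^n$ and let $F$ be continuous. If the equality in (b) holds for all maximal solutions, then $F$ is pseudomonotone.*

*Proof.* (a) By Moreau's decomposition, $-F(y)=\pi(y)+\nu$, where $\nu$ is in the polar cone of $T_C(y)$ and $\nu\perp\pi(y)$. Hence

$$\langle\pi(y),w-y\rangle\ge-f(y,w)\qquad(w\in C). \tag{10}$$

Thus $-\pi(y)\in N(y)$, and $\|\pi\|$ is locally bounded away from zero on $C\setminus S$. Also $\|\pi\|\le\|F\|$, and $\pi=0$ on $S$. By (10) and (A3), the distance to any point of $S$ is nonincreasing along a solution. So a solution that reaches $S$ stops there, and we may assume $x\notin S$.

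We first show that $\gamma_x'=\pi(\gamma_x)/\|\pi(\gamma_x)\|$ almost everywhere on $[0,T)$. Let (5) hold at $s>0$, and put $y=\gamma_x(s)$, $d=\gamma_x'(s)$ and $\pi=\pi(y)$. Since $\pm d\in T_C(y)$, we have $\nu\perp d$, and $b=\pi-\|\pi\|d$ belongs to $T_C(y)$. Moreover,

$$\langle d,b\rangle=\langle\pi,d\rangle-\|\pi\|,\qquad\langle F(y),b\rangle=\|\pi\|\langle d,b\rangle.$$

If $d\ne\pi/\|\pi\|$, both quantities are negative. This contradicts Lemma 3.3(b) for $g=-d$.

Now put

$$\Theta(s)=\int_0^s\frac{dr}{\|\pi(\gamma_x(r))\|}\qquad(0\le s<T).$$

The denominator equals $-\langle F(\gamma_x),\gamma_x'\rangle$ almost everywhere, so it is measurable, and $\Theta$ is locally bi-Lipschitz. Therefore $u=\gamma_x\circ\Theta^{-1}$ solves (PDS). If $T$ and $\Theta(T-)$ are both finite, we continue $u$ by the constant $\gamma_x(T)$.

Let $v$ be any solution from $x$. Before $v$ reaches $S$, its length function $\ell$ is locally bi-Lipschitz, and $v\circ\ell^{-1}$ is a descent arc. By Theorem 3.5, this arc is a restriction of $\gamma_x$. Then $(\ell^{-1})'=1/\|\pi(\gamma_x)\|$ almost everywhere, so $\ell^{-1}$ is a restriction of $\Theta$. Hence $v$ is a restriction of $u$.

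(b) We have $d_F(u,\gamma_x)=0$. This is clear if $T=0$ or $T=\infty$. Otherwise, match the two paths by $\Theta$ on $[0,T-\varepsilon]$ and arbitrarily afterwards, which costs at most $\varepsilon$. Now apply Theorem 3.9(a).

(c) Suppose that $f(x,y)\ge0$ and $f(y,x)>0$. Solutions exist by Peano's theorem. If $F(x)=0$, a solution from $y$ initially moves away from the constant solution $x$, which is impossible.

Otherwise, replace $y$ by $y+\varepsilon F(x)$ with $\varepsilon>0$ small, so that both inequalities are strict. Let $u,v$ be maximal solutions from $x,y$. Both partial derivatives of $\|u(s)-v(t)\|^2$ are positive on some square $[0,\eta]^2$. So the minimum of this function on the sides $s=\eta$ and $t=\eta$ exceeds $\|x-y\|^2$. Every matching meets these sides, so $d_F(u,v)>\|x-y\|$, a contradiction. ∎

The following examples show that the estimates are sharp and that the results do not reduce to the monotone case.

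**Example 4.2.** Let $C=\mathbb R^2$ and $F(x)=(-x_2,x_1)$. A run from $x\ne0$ satisfies $\|x^k\|^2=\|x\|^2+\sum_{i<k}\alpha_i^2$. With $q=\gamma_0\equiv0$, equality holds in (8) for every sequence of steps.

The other descent curves are circles about the origin. Hence

$$d_F(p,\gamma_x)\ge\big(\|x\|^2+\sigma(p)^2\big)^{1/2}-\|x\|,$$

and letting $x\to0$ shows that Theorem 3.9(b) is sharp. Circles of different radii have different angular speeds, so $\sup_t\|\gamma_x(t)-\gamma_y(t)\|=\|x\|+\|y\|$ whenever $\|x\|\ne\|y\|$. The change of parameter is therefore indispensable. Since the curves are closed, no objective function decreases strictly along them.

**Example 4.3.** On $\mathbb R^n$, let $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi(y)=\max\{0,y_1,\dots,y_n\}$. Start from $x^0=(\varepsilon,\dots,\varepsilon)$, where $0<\varepsilon<\min_{k<n}\alpha_k$. The descent curve follows the diagonal, so $Q(x^0)=0$. The run that uses the coordinate vectors in turn stops at $(\varepsilon-\alpha_0,\dots,\varepsilon-\alpha_{n-1})$. Letting $\varepsilon\to0$ and then $n\to\infty$ shows that Corollary 3.10 gives the best dimension-free bound, even for convex minimization.

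**Example 4.4.** On $C=\mathbb R^2_+$, let $\varphi(y)=\sqrt{y_1^2+y_2}-y_1$, a variant of a classical example of Arrow and Enthoven [1]. Put $F(y)=(-2\varphi(y),1)$. This operator is continuous and is not Lipschitz near the origin. From $y_2=\varphi(y)^2+2y_1\varphi(y)$ we get

$$f(x,y)=\big(\varphi(y)-\varphi(x)\big)\big(\varphi(x)+\varphi(y)+2y_1\big),$$

so $F$ is pseudomonotone.

Suppose that $\lambda F$ is monotone for some function $\lambda:C\to(0,\infty)$, that is, $\lambda(x)f(x,y)+\lambda(y)f(y,x)\le0$. Put $y^t=(1,t^2+2t)$ for $0<t\le1$, so that $\varphi(y^t)=t$. The pair $0,y^t$ gives $\lambda(y^t)\ge\lambda(0)(t+2)/t$. The pair $y^t,y^1$ gives $\lambda(y^t)\le\lambda(y^1)$. These bounds are incompatible as $t\to0$. Thus Theorem 4.1 applies to $F$, although no positive rescaling of $F$ is monotone.
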